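# The Price of Projection in Segmenting Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to segment customers is to map each observation to a vector, average the vectors, and cluster the averages. We determine how many observations per customer this requires in the worst case. We assume at most $K$ segments, i.i.d. observations within a segment, and pairwise squared Hellinger distances of at least $1/L$. Maximum likelihood then needs $O(L\log K)$ observations. We require convex clusters, as in $k$-means, but the map is arbitrary and may use the true model. In each fixed dimension $d$, for large $K$ and $L$, a misclassification rate of 10% requires $\Theta(K^{1+2/d}L^2)$ observations. For growing $d$ the answer is $K^{1+2/d}L^2/d$ up to logarithmic factors, provided $d$ is below both $K$ and $L$ by logarithmic factors. If every segment must be recovered, the dependence on $L$ is linear exactly when $d\ge\lfloor K/2\rfloor$. Finally, we allow any classifier and a fixed number $R$ of adaptively chosen projections with polylogarithmically many bits. For $K$ between a suitable power of $\log L$ and $L^{o(1)}$, the optimal exponent of $L$ is then $2^R/(2^R-1)$.

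## 1. Introduction

Jagabathula, Subramanian and Venkataraman (2017) proposed a simple substitute for latent class analysis. They fit one model to the pooled population, replace each observation by its log-likelihood, average these values for each customer, and cluster the resulting scores. They prove that this recovers the segments when labels are i.i.d. Bernoulli within item categories, under separation and non-degeneracy conditions. They leave other generative models open.

Behind this lies a question about the whole approach. Suppose we may choose the transform freely and may use $d$ scores per customer. *How much more data does a customer have to supply than under the full likelihood?*

For $K$ distributions with a common support, $K-1$ log-likelihood ratios lose nothing. One might hope that a random projection would bring this down to $O(\log K)$ scores at little cost. We show that no transform can do so in general. The loss comes from events that are rare and informative for some segments but common for others. In a short vector, the common occurrences mask the rare ones, and the required number of observations is squared.

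Our contributions are as follows. Here $1/L$ is the separation between segments, so the likelihood needs $O(L\log K)$ observations.

1. *The price of one projection.* With convex clusters in fixed dimension $d$, and for large $K$ and $L$, the worst-case requirement is $\Theta(K^{1+2/d}L^2)$. In particular, the best scalar score needs $\Theta(K^3L^2)$. A transform computed from the pooled population attains this rate. For growing $d$ with $K\ge Cd\log(KL)$ and $L\ge Cd\log^2K$, the answer is $K^{1+2/d}L^2/d$ up to logarithms.
2. *The critical dimension.* When every segment must be recovered, $\lfloor K/2\rfloor$ scores always give a requirement linear in $L$. With one score fewer, the requirement can be quadratic.
3. *The value of refitting.* Given the model, refitting the pooled distribution locally over $R$ passes lowers the exponent of $L$ from $2$ to $4/3,\ 8/7,\dots$ For summaries with polylogarithmically many bits and enough segments, these exponents are optimal over all classifiers.

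The lower bounds are unconditional and assume nothing about the size or moments of the transform. All results concern the information retained by the scores. We do not study the estimation of the model from a finite population.

### 1.1. Relevant literature

The Darmois–Koopman–Pitman theorem (Koopman 1936) describes the regular families that admit exactly sufficient statistics of fixed dimension. Marin et al. (2014) characterize when a summary statistic gives consistent model choice. Wagstaff et al. (2019) bound the dimension needed for sums to represent all continuous set functions, and Arvanitakis et al. (2026) bound the dimension needed to satisfy triplet comparisons. Our question is how the dimension trades off against the sample size.

The closest work concerns testing under information constraints. Shamir (2014) shows that finding one biased coordinate among $K$ is costly with limited memory or communication, and our hard models contain this "hide-and-seek" problem. Pensia, Jog and Loh (2024) show that quantizing each observation costs only a logarithmic factor for two hypotheses, but can cost a factor of order $K$ for $K$ hypotheses. They also use random projections for upper bounds. These constraints do not force a square, because pairwise tests can be run one after another at a cost nearly linear in $L$. A square does arise under local privacy (Duchi et al. 2013), where noise must be added. In our setting it is caused by averaging alone.

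Several of our tools are borrowed. Algorithm 1 uses the features of correspondence analysis (Hirschfeld 1935; see also Kleinberg and Sandler 2004). Algorithm 2 uses the signed hashing of Charikar et al. (2002). Lemma A2 is a regularized version of Maronna's (1976) scatter equation, and its second use follows the leverage reweighting of Cohen et al. (2015). Theorem 4 combines entropy bounds for random walks (Kaimanovich and Vershik 1983) with round elimination (Miltersen et al. 1998). Related trade-offs in the number of rounds appear in adaptive sparse recovery (Price and Woodruff 2013) and batched bandits (Perchet et al. 2016).

## 2. Setup and Segmentation Algorithms

Observations lie in a finite set $\mathcal X$, such as a set of item–label pairs or of baskets. A *model* has at most $K$ segments, where $K\ge2$. Segment $k$ has proportion $q_k>0$ and a distribution $P_k$ on $\mathcal X$. A customer from segment $k$ supplies $\ell$ independent draws $x^1,\dots,x^\ell$ from $P_k$. We write $\Pr_k$ and $\mathbb E_k$ for probability and expectation in that segment. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line.

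**Definition 1 (Separation).** Let $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and $h_{jk}=h(P_j,P_k)$. For $L\ge1$, a model is *$L$-separated* if $h_{jk}^2\ge1/L$ whenever $j\ne k$.

The Bhattacharyya bound shows that maximum likelihood errs with probability at most $K(1-1/(2L))^\ell$. Thus $2L\log(K/\delta)$ observations suffice for error $\delta$.

**Definition 2 (Projection rule).** A *$d$-dimensional projection rule* consists of a map $\varphi:\mathcal X\to\mathbb R^d$ and pairwise disjoint convex sets $C_k\subset\mathbb R^d$, possibly empty. Its score and misclassification rate are
$$\bar\varphi=\frac1\ell\sum_{t=1}^\ell\varphi(x^t)\qquad\text{and}\qquad\sum_kq_k\Pr\nolimits_k[\bar\varphi\notin C_k].$$
The rule may depend on the model and on $\ell$.

This covers Euclidean $k$-means, linear classifiers, and disjoint balls in any norm. For a product pooled model, the degree-normalized score of Jagabathula et al. is an example with $d=1$. Some restriction on the classifier or the precision is necessary, since one real number can encode all the counts. Section 3.3 restricts the precision instead of the classifier.

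Our first algorithm needs only the joint law of two observations from a random customer.

**Algorithm 1 (Pooled spectral projection).**

1. Let $\bar P=\sum_kq_kP_k$, and discard the points where it vanishes.
2. Take the column space of the matrix $\sum_kq_kP_k(x)P_k(x')$ and divide its vectors pointwise by $\bar P$. This gives $\operatorname{span}\{P_k/\bar P\}$.
3. Let the coordinates of $\psi$ be an orthonormal basis of this space in $L^2(\bar P)$.
4. Output $\varphi=\Gamma\psi$, where $\Gamma$ is a standard Gaussian matrix with $d$ rows.

The second algorithm uses the segment distributions and applies to any set $S$ of segments. Let $s=\lceil2\log_2K\rceil+2$ and $s\le d\le Ks$.

**Algorithm 2 (Hashed likelihood projection).**

1. Let $\bar P_S$ be the unweighted average of $P_k$ over $k\in S$.
2. Put $\tilde P_k=(1-\frac1{32L})P_k+\frac1{32L}\bar P_S$ and $\lambda_k=\log(\tilde P_k/\bar P_S)$. Set $\lambda_k=0$ where $\bar P_S=0$.
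3. Split $S$ as evenly as possible into $\lfloor d/s\rfloor$ groups.
4. For each group $B$, output $s$ coordinates of the form $\sum_{k\in B}\pm\lambda_k$, with independent uniform signs.

The third algorithm repeats the second on the same observations, each time pooling only the segments that remain plausible. Put
$$\gamma_R=\frac{2^R}{2^R-1},\qquad\eta_\rho=L^{-(1-2^{-\rho})\gamma_R}\quad(0\le\rho\le R).$$

**Algorithm 3 (Projection with refitting).** Let $S_0$ contain all segments. For $\rho=1,\dots,R$:

1. Take $\varphi$ from Algorithm 2 with $S=S_{\rho-1}$ and $d=s$.
2. Compute the customer's score, with the values of $\varphi$ rounded to multiples of $1/(8L)$.
3. Let $k_\rho\in S_{\rho-1}$ be the segment whose centroid $\mathbb E_k\varphi$ is nearest in the maximum norm.
4. Set $S_\rho=\{k:h^2_{kk_\rho}<\eta_\rho\}$.

The output is $k_R$.

## 3. Theoretical Results

Proofs are given in the Appendix.

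### 3.1. A single projection

#### 3.1.1. Necessary conditions for recovery.

**Theorem 1 (Lower bound for every transform).** *In each case below there is an $L$-separated model, with at most $K$ equally likely segments, on which every $d$-dimensional projection rule with misclassification rate at most $1/10$ satisfies the stated bound.*

*(a) If $K\ge Cd$ and $L\ge Cd^3$, then $\ell\ge cK^{1+2/d}L^2/d^3$.*

*(b) If $K\ge Cd\log(KL)$ and $L\ge Cd$, then $\ell\ge cKL^2/d$.*

The model in (a) needs only $2K$ possible observations. The model in (b) uses exponentially many. The main difficulty is that $\varphi$ may take values on arbitrarily many scales, so its covariance says little about the score. The proof constructs a single truncated quadratic form that controls the noise in most segments at once.

#### 3.1.2. Sufficient conditions for recovery.

**Lemma 1 (Concentration of hashed scores).** *In an $L$-separated model, suppose $h_{jk}^2\le\eta$ for all $j,k\in S$. Let $1/L\le\eta'\le\eta$, $0<\delta<1$, $s\le d\le Ks$, and*
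$$\ell\ge C\,\frac Kd\,\frac{\eta}{\eta'^2}\log^5(KL/\delta).$$
*Then the signs in Algorithm 2 can be chosen so that the centroids $c_k=\mathbb E_k\varphi$ satisfy, for all $j,k\in S$,*
$$\|c_j-c_k\|_\infty\ge h_{jk}^2/2,\qquad\Pr\nolimits_k\big[\|\bar\varphi-c_k\|_\infty\ge\eta'/8\big]\le\delta.$$

**Theorem 2 (Recovery in every separated model).** *Consider an $L$-separated model and $0<\delta<1$.*

*(a) If $\ell\ge22\,\delta^{-1}(2K/\delta)^{2/d}KL^2$, then Algorithm 1, with Euclidean nearest-centroid classification, has expected misclassification rate at most $\delta$.*

*(b) If $s\le d\le K$ and $\ell\ge C(K/d)L^2\log^5(KL/\delta)$, then Algorithm 2, with suitable signs and disjoint cubes as clusters, errs with probability at most $\delta$ in every segment.*

Let $\ell^*(K,d,L)$ be the supremum, over $L$-separated models, of the least $\ell$ at which some $d$-dimensional projection rule has misclassification rate at most $1/10$.

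**Corollary 1 (The price of one projection).** *For fixed $d$, with $K\ge Cd$ and $L\ge Cd^3$, we have $\ell^*=\Theta(K^{1+2/d}L^2)$. Whenever $K\ge Cd\log(KL)$ and $L\ge Cd\log^2K$,*
$$\frac{c}{\log^2K}\cdot\frac{K^{1+2/d}L^2}{d}\ \le\ \ell^*\ \le\ C\log^5(KL)\cdot\frac{K^{1+2/d}L^2}{d}.$$

The formula has three factors.

1. $K/d$ is the number of independent signals that must share each coordinate.
2. $K^{2/d}$ is the cost of packing $K$ centroids into $d$ dimensions. It is bounded once $d\ge\log K$.
3. $L^2$ is the cost of rare events. If $P_k\ge\alpha\bar P$ for all $k$, then Theorem 2(a) holds with $L/(4\alpha)$ in place of $L^2$. The assumption of Jagabathula et al. that label probabilities stay away from zero is of this kind.

### 3.2. The critical dimension

**Theorem 3 (Threshold at half the number of segments).**

*(a) Let $d\ge\lfloor K/2\rfloor$ and $\ell\ge36K^9L/\delta$. Every $L$-separated model has a $d$-dimensional projection rule that errs with probability at most $\delta$ in every segment.*

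*(b) Let $1\le d<\lfloor K/2\rfloor$ and $L\ge4K$. There is an $L$-separated model on which every $d$-dimensional projection rule with error at most $1/4$ in every segment needs $\ell\ge cL^2/K^4$.*

Hence, for fixed $K$, the worst-case loss relative to the likelihood is bounded if and only if $d\ge\lfloor K/2\rfloor$. We have not optimized the powers of $K$.

### 3.3. Repeated projections and arbitrary classifiers

**Definition 3 (Additive protocol).** In each of $R$ passes, an *additive protocol* chooses a map $\varphi_\rho$ from $\mathcal X$ to a finite abelian group and receives $\sum_t\varphi_\rho(x^t)$. The choice may depend on the model, on earlier sums, and on random coins. All passes use the same observations, and the output is an arbitrary function of the sums and coins. The protocol uses *$b$ bits* if the product of the group orders is at most $2^b$ on every branch.

This includes fixed-point scores followed by any classifier.

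#### 3.3.1. Necessary conditions for recovery.

**Theorem 4 (Lower bound for $R$ passes).** *Let $R,b\ge1$ and $M\ge2$ be integers. Put $\zeta=1/(24R)$ and $G=\lceil b/\zeta^2\rceil$, and suppose*
$$\zeta^R\sqrt M\,L\ge(4G^2\sqrt M/\zeta)^{2^R-1}.$$
*There is an $L$-separated model with $MG^R$ equally likely segments on which every $R$-pass, $b$-bit additive protocol with error below $1/4$ needs*
$$\ell>\frac1b\big(\zeta^R\sqrt M\,L\big)^{\gamma_R}.$$

For $R=1$, $K\ge Cb$ and $L\ge Cb^2$, taking $M=\lfloor K/G\rfloor$ gives $\ell\ge cKL^2/b^2$. At limited precision, a nonconvex classifier therefore removes neither the factor $K$ nor the square.

#### 3.3.2. Sufficient conditions for recovery.

**Theorem 5 (Recovery by refitting).** *In an $L$-separated model, let $\ell\ge CKL^{\gamma_R}\log^5(KLR/\delta)$. With suitable signs, Algorithm 3 errs with probability at most $\delta$ in every segment. It is an $R$-pass additive protocol with $O(R\log K\log(KL\ell))$ bits.*

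**Corollary 2 (The optimal exponent).** *Fix $R$ and $a\ge2$, and let $L\to\infty$ with $b=\lceil\log^aL\rceil$ and $(\log L)^{aR+1}\le K\le L^{o(1)}$. The worst-case number of observations that $R$-pass, $b$-bit protocols need for error $1/10$ is $L^{\gamma_R+o(1)}$.*

With $R=\lceil\log_2\log_2L\rceil+1$ and $L\ge2$, we have $L^{\gamma_R}\le2L$. A doubly logarithmic number of refits thus restores a nearly linear dependence on $L$.

## 4. Conclusions

A low-dimensional average can identify the segments of any separated i.i.d. model, but in the worst case it needs the square of the data that the likelihood needs. A better transform cannot avoid this. Using at least $\lfloor K/2\rfloor$ scores avoids it, and so does repeatedly refitting the pooled model.

We have not determined the sharp rate when $d$ exceeds $L$ or is within a logarithmic factor of $K$. The dependence on $K$ for two or more passes also remains open.

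## Appendix

We use three standard results.

**(F1)** (Esseen 1968.) For i.i.d. real variables $Y,Y',Y_1,\dots,Y_\ell$ and any interval $I$ of length $\sigma>0$,
$$\Pr\Big[\sum_tY_t\in I\Big]\le C_0\big(\ell\,\mathbb E\min\{1,(Y-Y')^2/\sigma^2\}\big)^{-1/2}.$$

**(F2)** (Tropp 2012.) Let $X_i$ be independent $n\times n$ matrices with $0\preceq X_i\preceq\tau I$ and $\sum_i\mathbb EX_i\succeq I/2$. Then $\sum_iX_i\succeq I/4$ except with probability at most $ne^{-1/(16\tau)}$.

**(F3)** If $Y_1,\dots,Y_n$ are independent and $Z$ takes at most $2^b$ values, then $\sum_iI(Y_i;Z)\le b$. We combine this with Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$.

For a projection rule, let $e_k=\Pr_k[\bar\varphi\notin C_k]$. Let $\operatorname{adv}(j,k)$ be the maximum of $|\Pr_j[\bar\varphi\in H]-\Pr_k[\bar\varphi\in H]|$ over half-spaces $H$.

**Lemma A1.** *For $j\neq k$, we have $e_j+e_k\ge1-\operatorname{adv}(j,k)$.*

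*Proof.* The score takes finitely many values. If $C_j$ or $C_k$ contains none of them, the claim is immediate. Otherwise, the convex hulls of the values in $C_j$ and in $C_k$ are disjoint polytopes. A half-space containing the first and missing the second has probability at least $1-e_j$ under $j$ and at most $e_k$ under $k$. ∎

**Lemma A2.** *Let $B_i$ be finitely many positive semidefinite $n\times n$ matrices, with weights $m_i\ge0$, and let $\xi>0$. There is $\Sigma\succ0$ such that, with $t_i=\operatorname{tr}(\Sigma^{-1}B_i)$,*
$$\Sigma=\xi I+\sum_i\frac{m_iB_i}{1+t_i},\qquad\sum_i\frac{m_it_i}{1+t_i}\le n.$$

*Proof.* The right side of the equation maps the compact convex set $\{\xi I\preceq\Sigma\preceq\xi I+\sum_im_iB_i\}$ continuously into itself. Brouwer's theorem gives a fixed point. Multiplying by $\Sigma^{-1}$ and taking traces gives the inequality. ∎

### A1. Lower bound for a single projection

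*Proof of Theorem 1.*

**The model.** An observation is $x=(x_1,\dots,x_G)$, with blocks $x_g\in\mathbb R^M$. Under a reference law $U$, a random set of blocks is *on*, and each block is on with probability $p$. Off blocks equal zero. Each on block independently receives a vector of pairwise independent uniform signs. Such a vector can be drawn from a set of at most $2M$ points, using a Hadamard matrix. The parameters are as follows.

| Case | $G$ | $M$ | Blocks that are on | $p$ | $r$ |
|---|---|---|---|---|---|
| (a) | $40(d+1)$ | $2\lfloor K/(2G)\rfloor$ | exactly one, uniformly | $1/G$ | $d$ |
| (b) | $\lfloor K/2\rfloor$ | $2$ | each independently | $1/2$ | $1$ |

By taking $C$ large in the hypotheses, we may assume that $dr/(pL)$ is below any chosen absolute constant. In case (b) we may also assume $\ell\le KL^2$.

Put $\varepsilon=1/L$ and $N_g=U(\cdot\mid x_g=0)$. The $GM$ segments are
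$$P_{ga}=(1-\varepsilon)N_g+\varepsilon\,U(\cdot\mid x_{ga}=1).$$
Within a block, they satisfy
$$P_{ga}(x)-P_{ga'}(x)=\frac\varepsilon p(x_{ga}-x_{ga'})U(x).\tag{1}$$
Pairwise independence gives $h^2(P_{ga},P_{ga'})=\varepsilon$ for $a\ne a'$. The event $x_g\ne0$ has probability $\varepsilon$ under $P_{ga}$ and at least $p$ under segments of other blocks. Segments of different blocks therefore have $h\ge\sqrt p-\sqrt\varepsilon\ge\sqrt\varepsilon$. The model is $L$-separated.

Fix a rule with misclassification rate at most $1/10$. For each pair of segments in the same block, fix a half-space attaining their advantage. View it as a test on the sum $\sum_t\varphi(x^t)$, and choose its boundary to avoid all attainable sums. Let $m_0>0$ be the least distance from an attainable sum to one of these boundaries.

Let $\Pi_g$ be an $r\times d$ matrix with orthonormal rows whose row space contains the normals chosen for block $g$. This is possible in case (b) because each block has only one pair.

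**Step 1: the noise scale of each block.** Let $\Delta=\Pi_g(\varphi(x)-\varphi(x'))$ for independent $x,x'\sim N_g$. Put $n=\ell/C_1$, with $C_1$ a large absolute constant, and fix $0<\xi<m_0^2/2$. Lemma A2 gives
$$\Sigma_g=\xi I+n\,\mathbb E\frac{\Delta\Delta^\top}{1+\Delta^\top\Sigma_g^{-1}\Delta},\qquad\mathbb E\min\{1,\Delta^\top\Sigma_g^{-1}\Delta\}\le\frac{2r}n.\tag{2}$$
Fix a value of $x'$ for which the last bound holds conditionally. Let $y(x)=(\varphi(x),1)\in\mathbb R^{d+1}$, and define
$$J_g=[\,\Pi_g,\ -\Pi_g\varphi(x')\,],\qquad A_g=J_g^\top\Sigma_g^{-1}J_g,\qquad Q_g(x)=y(x)^\top A_gy(x).$$
Then $A_g$ has rank at most $d$, and
$$\mathbb E_{N_g}\min\{1,Q_g\}\le2r/n.\tag{3}$$

Each test of block $g$ can be written as $\sum_tf(x^t)>\theta$, where $f=w^\top J_gy$ and $w^\top\Sigma_gw=1$. Cauchy–Schwarz gives
$$(w^\top J_gv)^2\le v^\top A_gv\quad\text{for all }v\in\mathbb R^{d+1}.\tag{4}$$
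We claim that, under every segment of block $g$,
$$\Pr\Big[\theta\le\sum_tf(x^t)\le\theta+1\Big]\le\frac1{20}.\tag{5}$$
If $\xi|w|^2\ge1/2$, then $|w|m_0>1$ and the event is empty. Otherwise, (2) and the inequality $(w^\top\Delta)^2\le\Delta^\top\Sigma_g^{-1}\Delta$ give
$$\mathbb E\min\{1,(w^\top\Delta)^2\}\ge1/(2n).$$
Replacing $N_g$ by $P_{ga}$ loses at most a factor $(1-\varepsilon)^2\ge1/2$. Hence (F1) bounds the probability by $2C_0/\sqrt{C_1}$, which proves (5) for large $C_1$.

**Step 2: one form controls most blocks.** Put $\tau=20(d+1)/G$. Choose $\xi'>0$ with $\tau\xi'|y(x)|^2\le1/\ell$ for all $x$. Apply Lemma A2 to the matrices $A_g/\tau$ with weights $\tau$. We obtain
$$A=\xi'I+\sum_gu_gA_g,\qquad u_g=\frac1{1+t_g},\qquad t_g=\frac{\operatorname{tr}(A^{-1}A_g)}\tau,$$
with $\sum_gt_g/(1+t_g)\le(d+1)/\tau$.

Call $g$ *good* if $t_g\le1$. At most $G/10$ blocks are not good. Since $A_g\preceq\tau t_gA$, every block satisfies $u_gA_g\preceq\tau A$, and every good block satisfies $A_g\preceq\tau A$.

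Next we show that, with $U$-probability at least $1-1/\ell$,
$$\xi'I+\sum_{g:\,x_g=0}u_gA_g\succeq A/4.\tag{6}$$
In case (a), only one term of $A$ is missing and $\tau=1/2$, so (6) always holds. In case (b), conjugate by $A^{-1/2}$, split the deterministic term into small pieces, and apply (F2). The failure probability is at most $(d+1)e^{-G/(320(d+1))}$. This is at most $1/\ell$ because $K\ge Cd\log(KL)$.

Set $Q(x)=\tau\,y(x)^\top Ay(x)$. When (6) holds,
$$Q\le\frac4\ell+4\tau\sum_{g:\,x_g=0}u_gQ_g.$$
Also, $u_gQ_g\le\min\{Q_g,Q\}$. Dividing by $\max\{1,Q\}$ gives
$$\min\{1,Q\}\le\frac4\ell+4\tau\sum_{g:\,x_g=0}\min\{1,Q_g\}.$$
Taking expectations and using (3), we conclude that
$$\mathbb E_U\min\{1,Q\}\le\frac5\ell+4\tau G\cdot\frac{2r}n\le\beta:=\frac{C_2dr}\ell\tag{7}$$
for an absolute constant $C_2$.

**Step 3: many segments have a close neighbor.** Define
$$\mu_{ga}=\mathbb E_U\big[x_{ga}\,y(x)\,\mathbf 1\{Q\le1\}\big].$$
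The functions $x_{ga}/\sqrt p$ are orthonormal in $L^2(U)$. Bessel's inequality and (7) give
$$\sum_{g,a}\tau\,\mu_{ga}^\top A\mu_{ga}\le p\beta.$$
Put $\varrho^2=10p\beta/(GM)$. Call $(g,a)$ *ordinary* if $g$ is good and $\mu_{ga}^\top A_g\mu_{ga}\le\varrho^2$. The good blocks contain at most $GM/10$ segments that are not ordinary.

Let $D=40\varrho M^{-1/d}$. In each good block, take a maximal matching of ordinary segments whose vectors $\mu_{ga}$ are within distance $D$ in the seminorm of $A_g$. We count the ordinary segments left unmatched.

- If $D\le2\varrho$, a volume argument in dimension at most $d$ leaves at most $(1+2\varrho/D)^d\le(4\varrho/D)^d\le M/10$ in each block.
- If $D>2\varrho$, at most one is left in each block. Since $M$ is even, this happens only when the block contains a segment that is not ordinary.

In both cases at most $GM/10$ ordinary segments are unmatched, so at least $0.7GM$ segments are matched. If every matched pair had advantage at most $1/2$, Lemma A1 would give a misclassification rate of at least $0.7/4>1/10$. Hence some matched pair $(g,a),(g,a')$ has advantage greater than $1/2$.

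**Step 4: close neighbors are hard to separate.** Let $f,\theta$ describe the test for this pair. Take a smooth $F:\mathbb R\to[0,1]$ that is zero below $\theta$ and one above $\theta+1$, with $|F'|,|F''|\le C$. By (5), replacing the test by $F(\sum_tf(x^t))$ changes its advantage by at most $1/10$.

Since $g$ is good, (4) gives $f^2\le Q$. Therefore, for every real $z$,
$$\big|F(z+f)-F(z)-F'(z)f\,\mathbf 1\{Q\le1\}\big|\le C\min\{1,Q\}.$$
Integrate against (1). The constant term vanishes, the linear term is controlled by (4) and the matching, and the remainder is controlled by (7). This gives
$$\big|(\mathbb E_{ga}-\mathbb E_{ga'})F(z+f)\big|\le C\frac\varepsilon p(D+\beta).$$
Replacing the $\ell$ observations one at a time, we find
$$\frac25\le C\frac{\varepsilon\ell}p(D+\beta)\le\frac CL\sqrt{\frac{\ell dr}{pGM^{1+2/d}}}+\frac{Cdr}{pL}.$$
The last term is at most $1/5$, so
$$\ell\ge c\,\frac{pGM^{1+2/d}L^2}{dr}.$$
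In case (a), $pG=1$, $r=d$ and $M^{1+2/d}\ge cK^{1+2/d}/d$. In case (b), $pG\ge cK$ and $r=1$. Both claims follow. ∎

### A2. Upper bounds for a single projection

*Proof of Lemma 1.* Put $\Lambda=\log(32KL/\delta)$, so that $|\lambda_k|\le\Lambda$.

**Separation.** We have $h^2(\tilde P_k,P_k)\le\|\tilde P_k-P_k\|_1\le1/(16L)$. Hence $h(\tilde P_j,\tilde P_k)\ge h_{jk}/2$ for $j\ne k$. The inequality $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$ gives
$$(\mathbb E_k-\mathbb E_j)(\lambda_k-\lambda_j)\ge\sum_x(\tilde P_k-\tilde P_j)\log\frac{\tilde P_k}{\tilde P_j}\ge h_{jk}^2.$$
So one of $\lambda_j,\lambda_k$ has a mean difference of absolute value at least $h_{jk}^2/2$. Each of the $s$ coordinates containing it has a difference at least this large with probability at least $1/2$, as one sees by flipping its sign. The centroid bound thus fails for some pair with probability at most $K^22^{-s}/2\le1/8$.

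**Concentration.** For $1/(32L)\le u\le K$, we have $|\log u|\le2\Lambda|\sqrt u-1|$. Convexity of $h^2$ then gives $\mathbb E_{\bar P_S}\lambda_k^2\le4\Lambda^2\eta$. Since
$$P_i\le2\bar P_S+2\big(\sqrt{P_i}-\sqrt{\bar P_S}\big)^2,$$
it follows that $\mathbb E_i\lambda_k^2\le10\Lambda^2\eta$ for all $i,k\in S$.

Fix the true segment $i$. The hypothesis implies $\ell\eta\ge\Lambda$. By Bernstein's inequality, the sample means of all the $\lambda_k$ are within $C\Lambda^{3/2}\sqrt{\eta/\ell}$ of their expectations, except with probability $\delta/(4K)$.

Each group has at most $3Ks/d$ members. Condition on such data and apply Hoeffding's inequality to the signs. Except with a further probability $\delta/(4K)$,
$$\|\bar\varphi-c_i\|_\infty\le C\Lambda^{5/2}\sqrt{\frac{K\eta}{d\ell}}<\frac{\eta'}8.$$
By Markov's inequality, for at least half of the sign choices, the failure probabilities sum over $i$ to at most $\delta$. One of these choices also satisfies the centroid bound. ∎

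*Proof of Theorem 2.* For (a), let $\mu_k=\mathbb E_k\psi$. This is the coordinate vector of $P_k/\bar P$, so
$$|\mu_j-\mu_k|^2=\sum_x\frac{(P_j-P_k)^2}{\bar P}\ge\|P_j-P_k\|_1^2\ge h_{jk}^4\ge L^{-2}.$$
If every $P_k\ge\alpha\bar P$, the same sum is at least $4\alpha h_{jk}^2$, which justifies the remark after Corollary 1. Orthonormality gives $\sum_kq_k\mathbb E_k|\bar\psi-\mu_k|^2\le K/\ell$.

Put $t=e^{-1/2}(\delta/(2K))^{1/d}$ and $\varrho=t\sqrt d/(2L)$. We use the bound $\Pr[\chi_d^2\le t^2d]\le(et^2)^{d/2}$. It shows that a given centroid $\Gamma\mu_k$ has another within distance $2\varrho$ with probability at most $\delta/2$.

By Markov's inequality, the score of a random customer is farther than $\varrho$ from its centroid with probability at most
$$\frac{dK}{\ell\varrho^2}=\frac{4KL^2}{\ell t^2}\le\frac\delta2.$$
Outside these two events, the nearest centroid is correct.

For (b), apply Lemma 1 to all segments with $\eta=2$ and $\eta'=1/L$. The open cubes of radius $1/(8L)$ about the centroids are disjoint. ∎

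*Proof of Corollary 1.* For fixed $d$, combine Theorems 1(a) and 2(a). For the general lower bound, use Theorem 1(a) when $d<\log K$ and Theorem 1(b) otherwise. For the general upper bound, use Theorem 2(a) when $d<s$ and Theorem 2(b) otherwise. ∎

### A3. The critical dimension

*Proof of Theorem 3.*

**Part (a).** Scan the pairs of segments in order of increasing distance, matching a pair whenever both members are still unmatched. Choose one member of each matched pair as an *anchor*. There are at most $\lfloor K/2\rfloor$ anchors.

Every pair $e=\{j,k\}$ meets a matched pair of length at most $h_e:=h_{jk}$. We can therefore assign $e$ to an anchor within $2h_e$ of both its members.

Let $t_e=(P_j-P_k)/(P_j+P_k)$, with $0/0=0$. Then $|t_e|\le1$ and
$$(\mathbb E_j-\mathbb E_k)t_e=(\mathbb E_j+\mathbb E_k)t_e^2\in[h_e^2,\,2h_e^2].$$
Give each anchor $a$ the coordinate $f_a=\sum_e\omega_et_e/h_e$. The sum runs over the pairs assigned to $a$, and the $\omega_e$ are independent and uniform on $[-1,1]$.

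Suppose $e,e'$ are both assigned to $a$, and let $i\in e$ and $j'\in e'$. Then
$$\|t_{e'}\|_{L^2(P_i)}\le\|t_{e'}\|_{L^2(P_{j'})}+h_{ij'}\le4h_{e'}+2h_e\le6h_eh_{e'}\sqrt L.$$
Hence $\|f_a\|_{L^2(P_i)}\le3K^2h_e\sqrt L$.

In $(\mathbb E_j-\mathbb E_k)f_a$, the coefficient of $\omega_e$ is at least $h_e$. So this difference is below $h_e/K^2$ in absolute value with probability at most $1/K^2$. Fix coefficients for which this happens for no pair.

Separate $j$ from $k$ at the midpoint of their means in coordinate $a$. By Chebyshev's inequality, each error has probability at most $36K^8L/\ell$. Let $C_k$ be the intersection of the open half-spaces favoring $k$. These sets are convex and disjoint, and a union bound gives the claim.

**Part (b).** Let $G=\lfloor K/2\rfloor$, $\mathcal X=\{0,\dots,G\}$ and $\varepsilon=1/L$. For $1\le g\le G$, let $N_g$ be uniform on $\mathcal X\setminus\{g\}$. Let $N_g'$ output $g$ with probability $\varepsilon$ and a draw from $N_g$ otherwise.

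These $2G$ segments are $L$-separated. Indeed, symbol $g$ has mass $0$ under $N_g$, mass $\varepsilon$ under $N_g'$, and mass at least $(1-\varepsilon)/G\ge4\varepsilon$ under every other segment.

Translate so that $\varphi(0)=0$. Since $d<G$, the vectors $\varphi(1),\dots,\varphi(G)$ are linearly dependent. Choosing the largest coefficient of a dependence, we obtain $g$ with
$$\varphi(g)=\sum_{j\ne g}a_j\varphi(j),\qquad|a_j|\le1.$$
By Lemma A1, some test $\sum_tf(x^t)>\theta$, with $f$ linear in $\varphi$, distinguishes $N_g$ from $N_g'$ with advantage at least $1/2$. Put $\sigma=\max_{j\ne g}|f(j)|$. Then $|f(g)|\le(G-1)\sigma$, so $\sigma>0$.

Couple the two samples by replacing each draw from $N_g$ by $g$ with probability $\varepsilon$. The samples differ with probability at most $\varepsilon\ell$, so $\varepsilon\ell\ge1/2$. With probability at least $3/4$, the sums differ by at most $4G\sigma\varepsilon\ell$.

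By (F1), the sum under $N_g$ lies in any given interval of length $\sigma$ with probability at most $CG/\sqrt\ell$. Therefore
$$\frac14\le(1+8G\varepsilon\ell)\frac{CG}{\sqrt\ell}\le C'G^2\varepsilon\sqrt\ell.$$
This gives $\ell\ge cL^2/K^4$. ∎

### A4. Repeated projections

*Proof of Theorem 4.*

**The model.** Put $A=(\zeta^R\sqrt ML)^{2/(2^R-1)}$ and
$$n_\rho=\frac{A^{2^{\rho-1}}}b,\qquad\varepsilon_1=\zeta\sqrt{M/A},\qquad\varepsilon_\rho=\zeta A^{-2^{\rho-2}}\quad(\rho\ge2).$$
Then $\prod_{\rho\le R}\varepsilon_\rho=1/L$, and the hypothesis gives $\varepsilon_\rho\le\zeta^2/(4G^2)$. Moreover, for $\rho\ge2$,
$$\varepsilon_1\sqrt{bn_1/M}=\zeta,\qquad\varepsilon_\rho\sqrt{bn_\rho}=\zeta,\qquad\varepsilon_\rho n_\rho=\zeta n_{\rho-1}.\tag{8}$$

At level $0$, let $\mathcal X_0=\{\pm1\}^M$. Segment $a$ is uniform on the vectors whose $a$th coordinate is $1$.

At level $\rho$, let $\mathcal X_\rho=\{1,\dots,G\}\times\mathcal X_{\rho-1}$, and call the first component the *block*. A segment is a pair $(g,\theta)$, where $\theta$ is a segment of level $\rho-1$. With probability $\varepsilon_\rho$ it emits a *rare* observation $(g,x)$, with $x$ drawn from $\theta$. Otherwise it emits a uniform point outside block $g$.

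By induction, all densities relative to the uniform law are at most $2$. Two segments with the same $g$ have $\varepsilon_\rho$ times the squared distance of their lower-level segments. Two with different $g$ have $h^2\ge(G^{-1/2}-\varepsilon_\rho^{1/2})^2\ge\varepsilon_\rho$. Distances at level $0$ equal $1$. Hence level $R$ is $L$-separated.

We prove by induction that a $\rho$-pass, $b$-bit protocol with $n\le n_\rho$ observations identifies a uniformly random level-$\rho$ segment with probability at most $1/M+6\rho\zeta$. At $\rho=R$ this is at most $3/4$, which proves the theorem. By averaging over its coins, we may assume that the protocol is deterministic.

**The first sum hides the rare observations.** Let $\varphi$ be the first map and $T$ the first sum, and write $\varepsilon=\varepsilon_\rho$. Let $\mathcal B$ consist of $g$ and the blocks of all observations. It is independent of $\theta$, and it determines the number $j$ of rare observations.

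We construct laws $\nu_{\mathcal B}$ such that
$$\mathbb E\,\mathrm{TV}\big(\operatorname{law}(T\mid\mathcal B,\text{rare observations}),\ \nu_{\mathcal B}\big)\le5\zeta\qquad(\rho\ge2),\tag{9}$$
$$\mathbb E\,\mathrm{TV}\big(\operatorname{law}(T\mid\mathcal B,\theta),\ \nu_{\mathcal B}\big)\le4\zeta\qquad(\rho=1).\tag{10}$$
If $\varepsilon n\le\zeta$, then $j=0$ except with probability $\zeta$. In that case we use the exact law of $T$ when $j=0$.

Otherwise $n>4G^2/\zeta$. Put $m=\lfloor n/(2G)\rfloor\ge n/(4G)$. By Chebyshev's inequality, every block other than $g$ contains at least $m$ observations, except with probability $4G^2/n\le\zeta$. On the exceptional event, define $\nu_{\mathcal B}$ arbitrarily.

For every block $i$, let $Z_i$ be the sum of $\varphi$ over $m$ independent uniform points of that block. Let $Z=\sum_iZ_i$, with the $Z_i$ independent. We apply (F3) to three families of independent variables.

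1. *The $G$ block sums.* There are constants $z_g$ such that the distances $\delta_g=\mathrm{TV}(Z-Z_g,\ Z-z_g)$ have average at most $\sqrt{b/(2G)}\le\zeta$.
2. *The $mG$ points.* Let $\kappa_g(x)$ be the distance between the law of $Z$ and its law given that the first point of block $g$ is $(g,x)$. Its average over uniform $g$ and $x$ is at most $\sqrt{b/(2mG)}\le\sqrt{2b/n}$.
3. *The $mGM$ signs, when $\rho=1$.* Define $\kappa_{ga}$ in the same way, conditioning only on the $a$th sign of that point being $1$. This event has probability $1/2$, so the average of $\kappa_{ga}$ is at most $\sqrt{b/(mGM)}\le2\sqrt{b/(nM)}$.

Let $u$ be an independent uniform point of $\mathcal X_{\rho-1}$. Adding $\varphi(g,u)$ to both laws in item 2 gives
$$\mathrm{TV}\big(Z+\varphi(g,x),\ Z+\varphi(g,u)\big)\le\kappa_g(x).\tag{11}$$
For $\rho=1$ and $x$ drawn from segment $a$, the same argument gives the bound $\kappa_{ga}$.

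Given $\mathcal B$ outside the exceptional event, $T$ has the law of
$$(Z-Z_g)+W+\sum_{i\le j}\varphi(g,x_i),$$
where $W$ is the independent contribution of the remaining non-rare observations. Define $\nu_{\mathcal B}$ as the law of
$$(Z-z_g)+W+\sum_{i\le j}\varphi(g,u_i),$$
with independent uniform $u_i$. By item 1 and $j$ applications of (11), the two laws are within $\delta_g+\sum_i\kappa_g(x_i)$.

Now $\mathbb E[j\mid g,\theta]=\varepsilon n$, and each $x_i$ has density at most $2$. Including the exceptional event, the expected distance is at most $2\zeta+3\varepsilon\sqrt{bn}$. For $\rho=1$, using $\kappa_{ga}$ instead gives $2\zeta+2\varepsilon\sqrt{bn/M}$. With (8), this proves (9) and (10).

**Base case.** For $\rho=1$, the output depends only on $T$. By (10), it identifies $\theta$ with probability at most $1/M+4\zeta$.

**Removing a pass.** Let $\rho\ge2$. For each value of $\mathcal B$, we define a protocol on $j$ observations of level $\rho-1$, which play the part of the rare observations.

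1. Draw $\tilde T\sim\nu_{\mathcal B}$. Let $\varphi_2$ be the map that the original protocol would choose after seeing $\tilde T$.
2. In one pass, use the product map $(\varphi(g,\cdot),\varphi_2(g,\cdot))$ to obtain both sums $(Y_1,Y_2)$ over the rare observations.
3. Generate the non-rare observations from their conditional law, given $\mathcal B$ and given that their $\varphi$-sum is $\tilde T-Y_1$. If this is impossible, output an arbitrary segment.
4. The first two sums of the original protocol are now known. Run its remaining passes, adding the contributions of the generated observations, and output its guess of $\theta$.

This protocol has $\rho-1$ passes and uses at most $b$ bits.

The original experiment can also be generated by drawing $\theta$, $\mathcal B$ and the rare observations, then $T$, and then the non-rare observations given that their sum is $T-Y_1$. The two experiments differ only in the conditional law of $T$. By (9), their probabilities of identifying $\theta$ differ by at most $5\zeta$.

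Finally, (8) and Markov's inequality give $j\le n_{\rho-1}$ except with probability $\zeta$. By the induction hypothesis, the original protocol succeeds with probability at most $1/M+6(\rho-1)\zeta+6\zeta$. ∎

*Proof of Theorem 5.* We have $\eta_0=1$, $\eta_R=1/L$ and $\eta_{\rho-1}/\eta_\rho^2=L^{\gamma_R}$. Every possible set $S_{\rho-1}$ has squared diameter at most $4\eta_{\rho-1}$, and there are at most $K$ such sets in each pass.

For each pass and each set, fix the signs in advance using Lemma 1, with $\eta=4\eta_{\rho-1}$, $\eta'=\eta_\rho$ and failure probability $\delta/(KR)$. Let $i$ be the true segment. With probability at least $1-\delta$, the concentration bound holds for all of these sets that contain $i$. This union bound is what permits reuse of the observations.

On this event, suppose $i\in S_{\rho-1}$. The rounded score is at distance less than $\eta_\rho/4$ from $c_i$. Hence $\|c_{k_\rho}-c_i\|_\infty<\eta_\rho/2$, and Lemma 1 gives $h^2_{ik_\rho}<\eta_\rho$. So $i\in S_\rho$. At $\rho=R$, separation forces $k_R=i$.

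Each pass sums $s$ integer coordinates whose totals have magnitude $O(\ell KL\log(32KL))$. Working modulo a sufficiently large integer of this order recovers the totals exactly and gives the bit bound. ∎

*Proof of Corollary 2.* Apply Theorem 4 with $M=2$. For large $L$ its hypothesis holds and $2G^R\le K$, so $\ell\ge L^{\gamma_R-o(1)}$. Theorem 5 uses $L^{\gamma_R+o(1)}$ observations and $o(\log^2L)$ bits. ∎
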